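# A short proof of convergence for evolution with randomly disturbed payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hofbauer and Sandholm (2007) study large populations whose members choose best responses to randomly disturbed payoffs. They show that long run play concentrates on Lyapunov stable perturbed equilibria in stable games, in potential games with finitely many perturbed equilibria, and in irreducible supermodular games. We give a short, self-contained proof of this theorem and of its medium run companion, under their assumptions on the disturbances. The main step shows that the stationary distributions avoid interior states on the boundary of a basin of attraction. The proof needs no large deviation principle, no structure theory for monotone flows, and no representation theorem for choice probabilities.

*JEL classification:* C72; C73

*Keywords:* Evolutionary game theory; Stationary distributions; Perturbed best response dynamics; Monotone flows

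## 1. Introduction

Evolutionary models explain equilibrium as the outcome of myopic adjustment by many agents. Such an explanation requires a proof that adjustment leads to equilibrium. If agents choose at random, one also wants to know that unstable equilibria are eventually abandoned, and this is usually the hard part.

Hofbauer and Sandholm [13] establish both points for agents who optimize against randomly disturbed payoffs. Their main result (their Theorem 4.2) says that as the population grows, the stationary distribution concentrates on the Lyapunov stable rest points of the mean dynamic. It covers stable games, potential games with finitely many rest points, and irreducible supermodular games. A companion result (their Theorem 4.1) gives convergence over finite horizons, in supermodular games from an open, dense, full measure set of initial states. The proofs import a discrete choice representation theorem [12], generic convergence theorems for monotone flows [20], and the stochastic approximation theorems of Benaïm [1] and Benaïm and Hirsch [2], which rest on large deviations.

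This paper proves both theorems directly. Call a state a *threshold state* if it lies on the boundary of the basin of a trapping region. Leaving such a region is exponentially unlikely. By stationarity, the states that flow into it from outside have exponentially small mass. Adjacent interior states have comparable masses, so this bound spreads to the boundary of the basin. It remains to show that unstable rest points and nonconvergent interior orbits occur only at threshold states. In stable and potential games this follows from one concavity inequality. In supermodular games it follows from two short lemmas, which also yield generic convergence.

A number of the ideas come from earlier work. That limiting stationary distributions avoid states from which an attractor can be reached at negligible cost goes back to Freidlin and Wentzell [7], and underlies [1,2]. Hirsch [9] places unordered chain transitive sets of monotone flows on basin boundaries. Jiang, Sheng, and Wang [15] combine these two ideas to prove an analogue of the supermodular result for diffusions; theirs is the closest recent proof we know. Our Lyapunov functions are variants of those in [10–13], and we estimate them by a concavity argument familiar from the unperturbed best response dynamic [14]. Lemma A.4 is a version for flows of the alternative of Poláčik and Tereščák [19] (see also [22]), proved with a contraction in the style of Birkhoff [4]. Counting exceptional states along ordered lines is Hirsch's idea [8,6]. Our contribution is to replace the large deviation lower bound by a comparison of adjacent states, and the structure theory by a direct construction of trapping regions.

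Section 2 describes the model, Section 3 analyzes the mean dynamic, and Section 4 states the convergence theorems. Section 5 compares the argument with earlier ones. The proofs are in the Appendix.

## 2. The model

### 2.1. Population games

There are finitely many populations. Population $p$ has positive integer mass $m^p$ and strategies $1,\dots,n^p$. Put $m=\sum_p m^p$ and $n=\sum_p n^p$. The set of states is

$$X=\Big\{x\in\mathbf R^n_+:\ \sum_i x^p_i=m^p\text{ for all }p\Big\},$$

and $X^\circ$ is the set of states with all coordinates positive. Open sets, closures, and boundaries are relative to $X$, and $|\cdot|$ is the $\ell^1$ norm. A *game* is a continuously differentiable map $F$ assigning a payoff $F^p_i(x)$ to each strategy. We consider three classes.

The game is *stable* if $z\cdot DF(x)z\le0$ for all $x\in X$ and all $z$ tangent to $X$.

It is a *potential game* if $DF(x)$ is symmetric for all $x\in X$. There is then a function $f$ with $\frac{d}{dt}f(x_t)=F(x_t)\cdot\dot x_t$ along smooth paths in $X$.

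It is *supermodular* if, with $e^q_j$ denoting standard basis vectors,

$$\frac{\partial(F^p_{h+1}-F^p_h)}{\partial(e^q_{j+1}-e^q_j)}(x)\ge0\qquad\text{for all }h<n^p,\ j<n^q,\ p,\ q,\ x.\tag{SC}$$

Let $\hat S=\{(k,p):1\le k<n^p\}$. A supermodular game is *irreducible* if for each $x$ and each nonempty proper subset $K$ of $\hat S$, inequality (SC) is strict for some $(k,p)\in K$, $h<n^p$, and $(j,q)\notin K$.

### 2.2. Evolution with disturbed payoffs

A revising member of population $p$ draws a shock $\varepsilon^p$ from a distribution $\nu^p$ on $\mathbf R^{n^p}$. Facing payoffs $\pi^p$, the agent chooses strategy $i$ with probability

$$C^p_i(\pi^p)=\nu^p\big(i\in\operatorname{argmax}_j(\pi^p_j+\varepsilon^p_j)\big).$$

We assume throughout that $\nu$ is *admissible* in the sense of [13]: each $\nu^p$ has a strictly positive density, and each $C^p$ is continuously differentiable. As in [13], where it is part of property (P2), positivity is understood to entail

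$$\partial C^p_i/\partial\pi^p_j<0\qquad\text{for }i\ne j.\tag{1}$$

This holds whenever the density is locally bounded away from zero, since raising $\pi^p_j$ by $s$ removes a bounded slab of volume of order $s$ from the set of shocks that lead to $i$. A density that is positive only pointwise can violate (1). We use (1) only for supermodular games, where the proof in [13] uses it too.

Let $\tilde B^p=C^p\circ F^p$, and let $\beta=\min_{x,p,j}\tilde B^p_j(x)>0$. Population $p$ has $Nm^p$ agents, each revising at rate 1. The state $X^N_t$ is a Markov chain on $\mathcal X^N=X\cap\frac1N\mathbf Z^n$ that jumps

$$\text{from }x\ \text{ to }\ x+\tfrac1N(e^p_j-e^p_i)\quad\text{at rate }Nx^p_i\tilde B^p_j(x)\qquad(i\ne j).$$

The total jump rate is at most $Nm$. The chain is irreducible, and we write $\mu^N$ for its stationary distribution. Its drift defines the *perturbed best response dynamic*

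$$\dot x^p=b^p(x):=m^p\tilde B^p(x)-x^p.\tag{P}$$

Let $\phi_t$ be the semiflow of (P) on $X$, $\omega(x)$ the limit set of the orbit of $x$, and $L$ a Lipschitz constant for $b$. Since $\dot x^p_i\ge\beta-x^p_i$, the compact set $\phi_1(X)$ lies in $X^\circ$. We write $PE\subset X^\circ$ for the set of rest points, or *perturbed equilibria*, and $LS$ for the set of Lyapunov stable rest points.

## 3. Analysis of the mean dynamic

A *trap* is an open set $U\subset X$ such that $\phi_T(\bar U)\subset U$ for some $T>0$. The set of such $T$ is open and closed under addition, so it contains all large times. The *basin* of $U$ is the set of states whose orbits enter $U$. It is open and contains $\bar U$, and orbits starting in it lie in $U$ at all large times.

A *threshold state* is a state on the boundary of the basin of some trap. Thus it is outside that basin, but is a limit of states inside it.

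### 3.1. Stable games

Define

$$W(\pi)=\sum_p m^p\,E\Big[\max_j(\pi^p_j+\varepsilon^p_j)-\max_j\varepsilon^p_j\Big].$$

This function is finite and convex. Ties have probability zero, so differentiating under the expectation gives the classical identity $\nabla W(\pi)=(m^pC^p(\pi^p))_p$ (see [17]). Hence $b(x)=\nabla W(F(x))-x$.

Fix a closed ball $Q\subset\mathbf R^n$ containing $F(X)$ in its interior, and set

$$H(x)=\min_{\pi\in Q}\big(W(\pi)-\pi\cdot x\big),\qquad G(x)=W(F(x))-F(x)\cdot x-H(x)\ge0.$$

The function $H$ is concave and Lipschitz. By convexity of $W$,

$$\text{an interior point }\pi\text{ of }Q\text{ attains the minimum }H(x)\iff\nabla W(\pi)=x.\tag{2}$$

In particular, the zeros of $G$ are exactly the rest points. In a stable game, $G$ decays exponentially along solutions.

**Theorem 3.1.** *If $F$ is a stable game, then $PE$ is a single Lyapunov stable state, and orbits converge to it uniformly in the initial state.*

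### 3.2. Potential games

In a potential game, the function $\Pi=f+H$ increases along solutions at rate at least $G$. Its upper level sets supply the traps.

**Theorem 3.2.** *Let $F$ be a potential game.*

(i) *Every limit set $\omega(x)$ is a connected subset of $PE$.*

(ii) *If $PE$ is finite, then every rest point is Lyapunov stable or is a threshold state.*

(iii) *If $PE$ is a singleton, then orbits converge to it uniformly.*

### 3.3. Supermodular games

In a supermodular game, (P) preserves stochastic dominance. Suppose that all orbits starting just above $x$ move a fixed distance away from the orbit of $x$. We show that they all enter one trap, which the orbit of $x$ misses. Up to reversing the order, both unstable rest points and nonconvergent orbits have this property.

**Theorem 3.3.** *Let $F$ be an irreducible supermodular game.*

(i) *Every state in $X^\circ$ has an orbit converging to a rest point or is a threshold state.*

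(ii) *Every rest point is Lyapunov stable or is a threshold state.*

(iii) *Orbits converge to rest points from an open, dense, full measure set of states.*

(iv) *If $PE$ is a singleton, then orbits converge to it uniformly.*

## 4. Convergence theorems

### 4.1. The medium run

Suppose that $X^N_0\to x_0$. The processes *converge in the medium run* to a closed set $A$ if for each open $O\supset A$ there is a $T_0$ such that

$$\lim_{N\to\infty}P\big(X^N_t\in O\text{ for all }t\in[T_0,T]\big)=1\qquad\text{for every }T\ge T_0.$$

Convergence is *uniform* if $T_0$ does not depend on $x_0$.

**Theorem 4.1** (Hofbauer and Sandholm). *Let $\nu$ be admissible. The processes converge in the medium run*

(i) *to the singleton $PE$, from every $x_0$, if $F$ is a stable game;*

(ii) *to a connected subset of $PE$, from every $x_0$, if $F$ is a potential game;*

(iii) *to an element of $PE$, from an open, dense, full measure set of $x_0$, if $F$ is an irreducible supermodular game.*

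*In each case convergence is uniform if $PE$ is a singleton.*

### 4.2. The long run

The processes *converge in the long run* to $A$ if $\mu^N(O)\to1$ for each open $O\supset A$.

**Theorem 4.2** (Hofbauer and Sandholm). *Let $\nu$ be admissible. The processes converge in the long run to $LS$ in each of the following cases:*

(i) *$F$ is a stable game, in which case $LS=PE$ is a singleton;*

(ii) *$F$ is a potential game and $PE$ is finite;*

(iii) *$F$ is an irreducible supermodular game.*

All three cases follow from Section 3 and one fact that holds in every game.

**Proposition 4.3.** *Let $F$ be any game and let $\nu$ be admissible. Every threshold state in $X^\circ$ has a neighborhood $V$ such that $\mu^N(V)\to0$.*

## 5. Comparison with earlier proofs

To rule out an unstable state, the arguments in [1,2,15] bound from below the probability of a path that leaves it, using large deviation theory. To apply [2], one must also bound the covariance of the increments from below, as [13] does. Here the only estimate on paths is the standard upper bound in Lemma A.5. The lower bound is replaced by a single term of the balance equation for $\mu^N$.

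For monotone flows, [2,15] rely on Hirsch's classification of chain transitive sets [9]. That classification rests in turn on generic convergence [21] and on Mierczyński's theory of invariant arcs [18]. Lemmas A.3 and A.4 take the place of all of this. They do not distinguish among linearly unstable equilibria, degenerate equilibria, cycles, and chaotic sets, and generic convergence comes out as a corollary.

For stable and potential games, [13] represents the choice rule by a smooth, strictly convex perturbation that is infinitely steep at the boundary. Restricting the minimization to $Q$ gives a function $H$ that is Lipschitz on all of $X$, and its concavity is enough.

The economy comes partly from using the model at hand. Comparing adjacent states requires a lattice on which every one-agent move has a positive rate, whereas [1,2] treat more general algorithms and [15] treats diffusions.

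## Appendix

**Lemma A.1.** *In any game, every solution $x_t$ of (P) satisfies, for almost all $t$,*

$$\frac d{dt}H(x_t)+F(x_t)\cdot\dot x_t\ge G(x_t).$$

**Proof.** The function $t\mapsto H(x_t)$ is Lipschitz, and so is differentiable almost everywhere. Write $x=x_t$ and $y=x+b(x)=\nabla W(F(x))$. Then $x_{t+s}=(1-s)x+sy+o(s)$. Since $H$ is concave and Lipschitz, the derivative is at least $H(y)-H(x)$ wherever it exists. By (2), $H(y)=W(F(x))-F(x)\cdot y$. Hence $H(y)-H(x)=G(x)-F(x)\cdot b(x)$. □

**Proof of Theorem 3.1.** By Lemma A.1 and stability, for almost all $t$,

$$\frac d{dt}G(x_t)=\dot x_t\cdot DF(x_t)\dot x_t-F(x_t)\cdot\dot x_t-\frac d{dt}H(x_t)\le-G(x_t).$$

So $G(\phi_tx)\le e^{-t}G(x)$. By compactness $G$ has a zero, and $PE$ is nonempty.

Let $x$ and $y$ be rest points. Since $G(x)=G(y)=0$, the two nonnegative numbers

$$W(F(y))-F(y)\cdot x-H(x)\qquad\text{and}\qquad W(F(x))-F(x)\cdot y-H(y)$$

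sum to $(F(x)-F(y))\cdot(x-y)$. Integrating the stability condition along the segment from $x$ to $y$ shows that this is at most zero. So the first number vanishes, and (2) gives $x=\nabla W(F(y))=y$.

Thus the continuous function $G$ has exactly one zero on the compact set $X$. The decay estimate now gives Lyapunov stability and uniform convergence. □

**Proof of Theorem 3.2.** By Lemma A.1,

$$\Pi(\phi_tx)\ge\Pi(x)+\int_0^tG(\phi_sx)\,ds.$$

So $\Pi$ is a continuous function that increases strictly along nonconstant orbits. Each $\omega(x)$ is connected and invariant, and $\Pi$ is constant on it. This proves (i).

For (ii), let $x^*$ be a rest point that is not Lyapunov stable. Then $x^*$ is not a strict local maximizer of $\Pi$. Since $PE$ is finite, there are states $y_k\notin PE$ with $y_k\to x^*$ and $\Pi(y_k)\ge\Pi(x^*)$. Choose $\alpha>\Pi(x^*)$ so that no rest point has its value in $(\Pi(x^*),\alpha]$. Then $U=\{\Pi>\alpha\}$ is a trap, and $x^*$ is not in its basin. The orbit of $y_k$ converges to a rest point whose value exceeds $\Pi(x^*)$, and hence exceeds $\alpha$. So every $y_k$ is in the basin.

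For (iii), every maximizer of $\Pi$ is a rest point, so the rest point is the only maximizer. By (i) and Dini's theorem, $\Pi\circ\phi_t$ increases uniformly to $\max\Pi$. Uniform convergence follows by compactness. □

For the next three lemmas and the proof of Theorem 3.3, let $F$ be an irreducible supermodular game. As in [13], describe states by the coordinates $v^p_k=\sum_{l>k}x^p_l$, for $(k,p)\in\hat S$. Then $X$ becomes a compact convex subset of $\mathbf R^d$, where $d=\#\hat S$. Its interior is $X^\circ$, and it has a least and a greatest element. Norms, derivatives, and inequalities now refer to these coordinates. We write $x\ll y$ if the inequality is strict in every coordinate, and $\mathbf 1$ for the vector of ones.

The first lemma is the standard monotonicity computation [8,13].

**Lemma A.2.** *All entries of $D\phi_t(x)$ are positive for $t>0$ and $x\in X$.*

**Proof.** The function $C^p$ depends only on the differences $\pi_{h+1}-\pi_h$. Raising the $h$th difference amounts to raising all $\pi_i$ with $i>h$, or equally to lowering all $\pi_i$ with $i\le h$. So the derivative of $\sum_{l>k}C^p_l=1-\sum_{l\le k}C^p_l$ with respect to this difference is

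$$-\sum_{l\le k,\ i>h}\frac{\partial C^p_l}{\partial\pi_i}\quad\text{if }k\le h,\qquad\qquad-\sum_{l>k,\ i\le h}\frac{\partial C^p_l}{\partial\pi_i}\quad\text{if }k>h.$$

Both are positive by (1). Now $\partial/\partial v^q_j$ is the derivative in direction $e^q_{j+1}-e^q_j$. By the chain rule, the entry of $I+Db$ in row $(k,p)$ and column $(j,q)$ is therefore a combination, with positive weights, of the left sides of (SC) for $h<n^p$. Hence $I+Db(x)$ is nonnegative and irreducible.

The matrix $Y_t=e^tD\phi_t(x)$ solves $\dot Y_t=(I+Db(\phi_tx))Y_t$ with $Y_0=I$, so it is nonnegative and nondecreasing. For small $t>0$ we have $I+Db(\phi_tx)\ge\frac12(I+Db(x))$. Thus $Y_t\ge\exp\big(\frac t2(I+Db(x))\big)$, whose entries are positive. □

Integrating along segments shows that $\phi_t$ preserves both $\le$ and $\ll$. By compactness, the entries of $D\phi_1$ lie in an interval $[a,a']$ with $a>0$. So

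$$a\,|y-x|\,\mathbf 1\ \le\ \phi_1y-\phi_1x\ \le\ a'\,|y-x|\,\mathbf 1\qquad\text{whenever }x\le y.\tag{3}$$

For $r>0$, call $x\in X^\circ$ *$r$-sensitive from above* if $\sup_{t\ge0}|\phi_ty-\phi_tx|>r$ for every state $y\gg x$. Sensitivity from below is defined symmetrically.

**Lemma A.3.** *If $x$ is $r$-sensitive from above, then there is a $\xi\in\omega(x)$ such that*

$$U=\{w\in X:\ w\gg\xi+\tfrac{ar}2\mathbf 1\}$$

*is a trap whose basin contains every state $y\gg x$ but not $x$. In particular, $x$ is a threshold state. The symmetric statement holds for sensitivity from below.*

**Proof.** For large $k$, let $y_k=x+\frac1k\mathbf 1\in X$. By sensitivity and (3), there are times $t_k$ with

$$\phi_{t_k}y_k\ge\phi_{t_k}x+ar\mathbf 1.$$

Continuity of the flow forces $t_k\to\infty$. Pass to a subsequence along which $\phi_{t_k}x\to\xi$, and put $z=\xi+\frac{ar}2\mathbf 1$. Any $y\gg x$ dominates $y_k$ for large $k$, so

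$$\phi_{t_k}y\gg z\qquad\text{for all large }k.\tag{4}$$

Since $\xi\ll z$, there is an $s$ with $\phi_sx\ll z$. Choose $y\gg x$ so close to $x$ that $\phi_sy\ll z$, and then choose $t_k>s$ satisfying (4). Every $w\in\bar U$ has $w\ge z\ge\phi_sy$, and so

$$\phi_{t_k-s}w\ge\phi_{t_k}y\gg z.$$

Thus $U$ is a trap. By (4), its basin contains every $y\gg x$. It does not contain $x$, because the limit point $\xi$ lies outside $\bar U$. Reversing the order gives the last claim. □

**Lemma A.4.** *There is an $r>0$ such that every $x\in X^\circ$ whose orbit does not converge is $r$-sensitive from above.*

**Proof.** Let $\theta=a^2/(d\,a'^2)$. By uniform continuity, choose $r>0$ so that $D\phi_1(x')\le(1+\theta)D\phi_1(x'')$ entrywise whenever $|x'-x''|\le r$. Suppose that $y\gg x$ and that $|\phi_ty-\phi_tx|\le r$ for all $t\ge0$. We show that the orbit of $x$ converges.

For integers $k\ge1$, put

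$$w_k=\phi_ky-\phi_kx\gg0,\qquad u_k=b(\phi_kx),\qquad J_k=D\phi_1(\phi_kx).$$

The velocity is transported by the derivative: $b(\phi_{k+t}x)=D\phi_t(\phi_kx)u_k$. In particular, $u_{k+1}=J_ku_k$. If $u_k\ge0$ or $u_k\le0$ for some $k$, then the orbit is monotone from time $k$ on, and so converges. Assume therefore that every $u_k$ has entries of both signs.

By the choice of $r$, we have $J_kw_k\le(1+\theta)w_{k+1}$. By (3), the entries of $w_k$ differ by a factor of at most $a'/a$. So each term of the sum $(J_kw_k)_i=\sum_l(J_k)_{il}(w_k)_l$ is at least a fraction $\theta$ of the whole.

Now suppose that $u_k\le\lambda w_k$ with $\lambda\ge0$. Dropping a coordinate $j$ in which $u_k$ is negative, we obtain

$$(u_{k+1})_i\le\lambda\sum_{l\ne j}(J_k)_{il}(w_k)_l\le\lambda(1-\theta)(J_kw_k)_i\le\lambda(1-\theta^2)(w_{k+1})_i.$$

The same argument applies to $-u_k$. Since $w_1\gg0$ and $|w_k|\le r$, the norms $|u_k|$ decay geometrically. On $[k,k+1]$ the speed $|b(\phi_tx)|$ is at most a fixed multiple of $|u_k|$. So the orbit has finite length, and converges. □

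**Proof of Theorem 3.3.** The limit of a convergent orbit is a rest point, so (i) follows from Lemmas A.3 and A.4.

For (ii), let $x^*$ be a rest point that is not a threshold state. By Lemma A.3, for every $r>0$ there are states $y^-\ll x^*\ll y^+$ whose orbits stay within $r$ of $x^*$. The states between $y^-$ and $y^+$ form a neighborhood of $x^*$. By monotonicity, their orbits stay within $2r$ of $x^*$. So $x^*$ is Lyapunov stable.

For (iii), let $Z$ be the set of states in $X^\circ$ whose orbits do not converge, and take $r$ from Lemma A.4. Let $\ell(x)\in[0,m]$ be the lower limit, as $t\to\infty$, of the first coordinate of $\phi_tx$. If $x\in Z$ and $y\gg x$, then the orbit of $y$ eventually stays in the trap of Lemma A.3. Hence

$$\ell(y)\ge\xi_1+\tfrac{ar}2\ge\ell(x)+\tfrac{ar}2.$$

So a chain $x_1\ll\dots\ll x_k$ in $Z$ has at most $1+2m/(ar)$ members. The relation $\ll$ survives small perturbations, so the same bound holds in $\bar Z$. Thus each line parallel to $\mathbf 1$ meets $\bar Z$ in a finite set, and $\bar Z$ is null by Fubini's theorem. The set $X^\circ\setminus\bar Z$ is open and has full measure, and is therefore dense.

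For (iv), the orbits of the least and greatest states are monotone, so both converge to the unique rest point. Every other orbit lies between them. □

We now return to the original coordinates and to an arbitrary game. The next lemma is a well-known exponential form of Kurtz's theorem [16]; see [3,5]. We write $P_x$ for the law of the chain started at $x$.

**Lemma A.5.** *For all $T,\delta>0$ there is a $c>0$ such that, for all $N$ and all $x\in\mathcal X^N$,*

$$P_x\Big(\sup_{t\le T}|X^N_t-\phi_tx|\ge\delta\Big)\le2n\,e^{-cN}.$$

**Proof.** Let $M_t$ be a coordinate of $X^N_t-x-\int_0^tb(X^N_s)\,ds$, or the negative of one. It is a compensated sum of jumps of size at most $1/N$, which occur at total rate at most $Nm$. Since $e^s-1-s\le s^2$ for $|s|\le1$, the process $\exp(N\theta M_t-Nm\theta^2t)$ is a supermartingale for $0<\theta\le1$. By the maximal inequality,

$$P_x\Big(\sup_{t\le T}M_t\ge\eta\Big)\le e^{-N(\theta\eta-m\theta^2T)}.$$

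Take $\eta=\delta e^{-LT}/(2n)$, and take $\theta$ so small that $c=\theta\eta-m\theta^2T>0$. If all $2n$ of these processes stay below $\eta$, then Gronwall's inequality gives $|X^N_t-\phi_tx|\le n\eta e^{LT}<\delta$ on $[0,T]$. □

**Proof of Theorem 4.1.** By Lemma A.5 and continuity of the flow, $X^N_t\to\phi_tx_0$ in probability, uniformly on bounded time intervals. So the processes converge in the medium run to $\omega(x_0)$. This convergence is uniform whenever all orbits converge uniformly to one state. Now apply Theorems 3.1, 3.2(i),(iii), and 3.3(iii),(iv). □

**Lemma A.6.** *For each compact $K\subset X^\circ$ there is a $\kappa>0$ such that, for all $N$,*

$$\mu^N(x)\le e^{\kappa N|x-y|}\mu^N(y)\qquad\text{for all }x,y\in K\cap\mathcal X^N.$$

**Proof.** Let $\gamma>0$ be a lower bound for the coordinates of states in $K$. Go from $x$ to $y$ one agent at a time, always moving an agent from a strategy in surplus to a strategy in deficit. This takes $N|x-y|/2$ steps, and all coordinates remain at least $\gamma$. For each step $w\to w'$, keep only the inflow from $w$ in the balance equation at $w'$. This gives

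$$Nm\,\mu^N(w')\ge N\gamma\beta\,\mu^N(w).$$

Multiplying these inequalities proves the lemma with $\kappa=\log(m/(\gamma\beta))$. □

**Proof of Proposition 4.3.** Let $x\in X^\circ$ lie on the boundary of the basin of a trap $U$, with $\phi_T(\bar U)\subset U$. The compact set $\phi_T(\bar U)$ is at positive distance from $X\setminus U$. By Lemma A.5, there is a $c>0$ such that $P_w(X^N_T\notin U)\le2ne^{-cN}$ for all $w\in U\cap\mathcal X^N$.

Start the chain from $\mu^N$. By stationarity and a union bound, for every integer $k\ge1$,

$$P(X^N_0\notin U,\ X^N_{kT}\in U)=P(X^N_0\in U,\ X^N_{kT}\notin U)\le2nk\,e^{-cN}.\tag{5}$$

The exponent $c$ does not depend on $k$.

Since $x\notin\bar U$, it has a compact neighborhood $K\subset X^\circ\setminus\bar U$. Take $\kappa$ from Lemma A.6, and let $V\subset K$ be an open neighborhood of $x$ of diameter less than $c/(2\kappa)$. The set $V$ contains a state $y$ in the basin. Fix $k$ with $\phi_{kT}y\in U$, and choose $y_N\in\mathcal X^N$ with $y_N\to y$.

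By Lemma A.5, $P_{y_N}(X^N_{kT}\in U)\ge\frac12$ for large $N$. Since $y_N\notin U$, inequality (5) gives $\mu^N(y_N)\le4nk\,e^{-cN}$. There are at most $(Nm+1)^n$ states, so Lemma A.6 yields

$$\mu^N(V)\le(Nm+1)^n\,e^{cN/2}\cdot4nk\,e^{-cN}\longrightarrow0.\qquad\square$$

**Proof of Theorem 4.2.** Let $\mu$ be a weak limit of a subsequence of $\mu^N$. For continuous $g$, stationarity and Lemma A.5 give $\int g\,d\mu^N=\int g\circ\phi_t\,d\mu^N+o(1)$. So $\mu$ is invariant under $\phi_t$, and its support lies in $\phi_1(X)\subset X^\circ$. By Proposition 4.3, the support contains no threshold state.

By Theorems 3.1, 3.2(i), and 3.3(i), the orbit of each state in the support therefore approaches $PE$. Invariance and dominated convergence give

$$\int|b|\,d\mu=\int|b\circ\phi_t|\,d\mu\longrightarrow0\qquad\text{as }t\to\infty.$$

Hence the support consists of rest points. None is a threshold state, so all are Lyapunov stable by Theorems 3.1, 3.2(ii), and 3.3(ii).

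Thus $\mu(O)=1$ for each open $O\supset LS$, and so $\mu^N(O)\to1$ along the subsequence. Since $X$ is compact, every subsequence of $\mu^N$ has a weakly convergent further subsequence. Therefore $\mu^N(O)\to1$. □
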